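# Minimal External Information for Analytic ODE Models with Time-Varying Parameters: Worst-Case Bounds and an Application to Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

When an ODE model is unidentifiable, one wants to know how many extra measurements would repair it. Martinelli raised this question for models with time-varying parameters and treated the case of a single symmetry. This paper bounds the worst case.

We consider real-analytic, input-affine models with $n\ge2$ states, $m\ge1$ unknown time-varying parameters and finitely many independent symmetries. The known inputs can be chosen freely, while the initial state and the parameters are the same in every experiment. For every such model, at most
$$n-1+(m-1)\min\Big\{n-1,\ \tfrac{n+1}{2}+\sqrt{mn}\Big\}$$
scalar measurements give local identifiability at generic points. Conversely, we construct polynomial models that need
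$$n-1+(m-1)\big(\lfloor n/2\rfloor-1\big)$$
continuous scalar measurements. The worst case is therefore $(1+o(1))(m+1)n/2$ when $m=o(n)$, and it is of order $mn$ for all $m$ and all $n\ge4$.

## Highlights

1. Polynomial models that leave about $(m+1)n/2$ constants undetermined, although the state has only $n$ components.
2. An upper bound for all analytic input-affine models with finitely many independent symmetries. It matches these examples asymptotically when $m=o(n)$.
3. A lower bound of $(m-1)\lfloor n/2\rfloor$ on the number of states that must be added to make these examples canonic with respect to their unknown inputs.

# Chapter 1. Introduction

ODE models often contain rates that change in time and cannot be measured. Such a *time-varying parameter* is mathematically an *unknown input*, and we use the two terms interchangeably. A model may also have *known inputs*, which the experimenter assigns. Identifiability asks whether the outputs determine the unknown inputs and the initial state.

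Martinelli [1], building on [2], gave a systematic procedure for this question. It adds derivatives of the unknown inputs to the state and then computes the *symmetries* of the extended model, that is, the directions that no output detects. Section 5.2 of [1] asks for the least external information that restores identifiability. It argues that one measurement is enough when there is one symmetry, and leaves the general case open.

Locally, $S$ symmetries can be removed by $S$ measurements (Theorem 3.1). The main question is how large $S$ can be for a model of given size. The results that we know do not answer it:

- Without known inputs, or with one fixed known input, a finite-dimensional ambiguity is described by the classical zero dynamics. Its dimension is less than $n$ [3]. The recent normal form of [4] is for a fixed known input. In [1], however, the outputs are compared for *all* known inputs, and we show that the bound then fails by an unbounded factor.
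- The bounds on numbers of experiments in [5, 6] concern constant parameters. The bound in [7] counts the steps of an observability algorithm.
- The symmetry methods of [8, 9] analyse a given model. The recent tutorial [10] likewise treats the number of point measurements as something to be found model by model.

This paper makes three contributions.

1. We relate $S$ to the number of external measurements and to the size of the extended state (Chapter 3).
2. For $n\ge2$ we construct polynomial models with $S=n-1+(m-1)(\lfloor n/2\rfloor-1)$ (Theorem 4.1).
3. We prove that an analytic input-affine model with finite $S$ has $S\le n-1+(m-1)\big(\frac{n+1}2+\sqrt{mn}\big)$, and also $S\le m(n-1)$ (Theorem 4.2).

Thus, when $m=o(n)$, the first time-varying parameter can hide $n-1$ constants, but the others can hide only about $n/2$ each on average. The bound $m(n-1)$ comes from a dimension count. The factor $1/2$ is the main result and needs a different argument.

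Several tools come from earlier work. Commutation conditions govern the removal of input derivatives from state equations [11, 12], and our examples remove such derivatives by integration by parts. The upper bound uses controlled invariant subspaces in the spirit of [13], the use of generic inputs as in [14], and an auxiliary operator found by counting coefficients, as in Siegel's method.

Chapter 2 fixes the definitions and introduces a case study. Chapters 3 and 4 contain the results. Chapter 5 discusses a cascade model, and Chapter 6 concludes. The longer proofs are in the appendices.

# Chapter 2. Basic definitions and operations

## 2.1 System characterization

We consider
$$\dot x=g^0(x)+\sum_{\nu=1}^{m_u}f^\nu(x)u_\nu+\sum_{j=1}^{m}g^j(x)w_j,\qquad y=h(x).\tag{2.1}$$
The vector fields and $h$ are real analytic on a connected open subset of $\mathbb R^n$. The known inputs $u_\nu$ are piecewise constant. The $m\ge1$ unknown inputs $w_j$ are analytic on an interval $[0,T]$. The numbers of outputs and of known inputs are arbitrary.

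Unknown constant parameters count as states. Explicit time dependence is covered by adding $t$ as a measured state.

## 2.2 Problem statement

Following [1, Section 5.1], two pairs $(x_0,w(\cdot))$ and $(\tilde x_0,\tilde w(\cdot))$ are **indistinguishable** if they give the same output for every known input, as long as both solutions exist.

An **external measurement** is a real function of the pair that is continuous in $x_0$ and in some $C^r$ norm of $w$. One example is the value of an unknown input, or of one of its derivatives, at one instant. Another is the value of a state component at one instant of one experiment.

We ask how many external measurements separate a pair from the nearby pairs that are indistinguishable from it.

## 2.3 Basic algebraic operations and notions

We treat the derivatives $u_\nu^{(i)}$ and $w_j^{(i)}$ as independent variables. Let $\mathcal K$ be the field of rational functions of these variables with coefficients meromorphic in $x$. Vector fields act on $\mathcal K$ as derivations. Set
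$$D_0=g^0+\sum_jw_jg^j+\sum_{j,i}w_j^{(i+1)}\frac{\partial}{\partial w_j^{(i)}},\qquad
D=D_0+\sum_\nu u_\nu f^\nu+\sum_{\nu,i}u_\nu^{(i+1)}\frac{\partial}{\partial u_\nu^{(i)}}.$$
Thus $D$ is the total time derivative.

For a vector field $\xi$ we write $D\xi=[D,\xi]$. A **state field** is a vector field with only $\partial/\partial x$ components. The operator $D$ maps state fields to state fields. We also have
$$\Big[\frac{\partial}{\partial w_j^{(i)}},D\Big]=\frac{\partial}{\partial w_j^{(i-1)}}\quad(i\ge1),\qquad \Big[\frac{\partial}{\partial w_j},D\Big]=g^j,\tag{2.2}$$
and likewise with $u_\nu,f^\nu$ in place of $w_j,g^j$.

Let $\mathcal H$ be the smallest real vector space of functions that contains the components of $h$ and is stable under $D_0$ and all $f^\nu$. Let $\Omega$ be the $\mathcal K$-span of their differentials.

**Definition 2.1.** A **symmetry** is a derivation
$$\zeta=\xi+\sum_{j,i}\chi_j^i\frac{\partial}{\partial w_j^{(i)}}$$
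that annihilates $\mathcal H$. Here $\xi$ is a state field, all coefficients lie in $\mathcal K$, and the sum may be infinite. We denote the $\mathcal K$-space of symmetries by $Z$ and its dimension by $S$.

Equivalently, $S$ is the codimension of $\Omega$ in the span of $dx$ and all $dw_j^{(i)}$. It does not change when we shrink the domain or change the state coordinates. This paper concerns models with $S<\infty$.

## 2.4 Definition of the case study

Let $P=\sum_{j=1}^m w_jz_0^{j-1}$. The case study has four states:
$$\dot z_0=z_1,\qquad \dot z_1=u,\qquad \dot r_0=r_1+P,\qquad \dot r_1=-z_1\frac{\partial P}{\partial z_0},\qquad y=r_0.\tag{2.3}$$
Its output satisfies $\ddot y=\sum_j\dot w_jz_0^{j-1}$.

# Chapter 3. Symmetries and external measurements

## 3.1 Sufficiency of $S$ measurements

**Theorem 3.1.** *Suppose $S<\infty$. Choose variables $\pi_1,\dots,\pi_S$ among the $x_i$ and $w_j^{(i)}$ whose differentials form a basis modulo $\Omega$. There is an integer $r$ such that, outside a proper analytic subset, every point $(x,w,\dots,w^{(r)})$ has a neighbourhood with the following property. Two indistinguishable pairs that start in this neighbourhood with the same values of $\pi_1,\dots,\pi_S$ are equal.*

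*Proof.* Choose $s\ge1$ so that $x_E=(x,w,\dots,w^{(s-1)})$ contains all the $\pi_a$. There is a finite list $\varphi$ of functions in $\mathcal H$ such that $d\pi,d\varphi$ are independent and their span contains $dx_E$ and $dw^{(s)}$. Let $r\ge s$ bound the derivative orders that occur. Near a point where $d\pi,d\varphi$ are independent, the rank theorem gives an analytic map $\Psi$ with
$$(x_E,w^{(s)})=\Psi(\pi,\varphi).$$

Follow the two pairs with $u=0$. Every function in $\mathcal H$ has the same value on both trajectories at each time. To see this, apply a piecewise constant input from that time on and differentiate the output with respect to the lengths of the pieces.

The two pairs therefore have the same $x_E(0)$. Substituting the expression for $w^{(s)}$ shows that both curves $x_E(t)$ solve the same ODE. They agree near $t=0$, and analyticity finishes the proof. ◀

## 3.2 The size of a canonic extension

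An *unknown input extension* [1, 2] has a state $x_E$ consisting of $x$ and the $w_j^{(i)}$ with $i<s_j$. Its unknown inputs are the $w_j^{(s_j)}$. It is *canonic* if there are functions $\tilde h_1(x_E),\dots,\tilde h_m(x_E)$, with differentials in $\Omega$, for which the matrix $\partial(D_0\tilde h_i)/\partial w_j^{(s_j)}$ is invertible over $\mathcal K$.

**Proposition 3.2.** *If the model has a canonic extension, then*
$$S=\dim x_E-\dim\big(\Omega\cap\operatorname{span}dx_E\big)\le\dim x_E-m.$$

*Proof.* The space $\Omega$ is stable under the Lie derivative along $D_0$, so it contains every $d(D_0^l\tilde h_i)$. By induction on $l\ge1$, invertibility gives $dw_j^{(s_j+l-1)}\in\Omega+\operatorname{span}dx_E$. This proves the equality. The $m$ differentials $d\tilde h_i$ are independent and lie in the intersection. ◀

So $S$ counts the unobservable directions of the extended state, as it does in [1].

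## 3.3 Illustration by the case study

For any constants $c_j$, the transformation
$$w_j\mapsto w_j+c_j,\qquad r_1\mapsto r_1-\sum_jc_jz_0^{j-1}\tag{3.1}$$
preserves (2.3) and its output. Appendix A shows that $S=m+2$, and that one can take $\pi=(z_0,z_1,w_1,\dots,w_m)$.

Now measure the *entire state* $m-1$ times, at any instants and in any experiments. Some nonzero polynomial $\sum_jc_jz^{j-1}$ vanishes at all the measured values of $z_0$. For these $c_j$, the transformation (3.1) changes none of the measurements, so the parameters are still undetermined.

# Chapter 4. The worst-case number of symmetries

## 4.1 Lower bound

**Theorem 4.1.** *For all $n\ge2$ and $m\ge1$ there is a polynomial model (2.1), with one known input and one output, such that*
$$S=n-1+(m-1)\big(\lfloor n/2\rfloor-1\big).$$
*It has the following properties.*

1. *Fewer than $S$ external measurements never separate a pair from all the nearby pairs indistinguishable from it in a locally injective way: on every neighbourhood of every pair, they take equal values on two distinct indistinguishable pairs.*
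2. *It has canonic extensions, and each of them has at least $n+(m-1)\lfloor n/2\rfloor$ states.*

*Proof.* See Appendix A.

## 4.2 Upper bound

**Theorem 4.2.** *Every analytic model (2.1) with $S<\infty$ satisfies*
$$S\le n-1+(m-1)\min\Big\{n-1,\ \frac{n+1}{2}+\sqrt{mn}\Big\}.$$

*Proof.* See Appendices B and C.

Let $S_{\max}(n,m)$ be the largest finite value of $S$ among models with $n$ states and $m$ unknown inputs.

**Corollary 4.3.** *For $n\ge2$ we have $S_{\max}(n,1)=n-1$. For $n\ge4$ and all $m\ge1$ we have $mn/5\le S_{\max}(n,m)\le m(n-1)$. If $n\to\infty$ and $m=o(n)$, then*
$$S_{\max}(n,m)=(1+o(1))\,\frac{(m+1)n}{2}.$$

**Remark 4.1.** The same estimates hold for the worst-case number of external measurements that give local identifiability at generic points. Here local identifiability means, as in Theorem 3.1, that any two indistinguishable pairs in a neighbourhood are separated. The estimates also hold if we allow only models that have a canonic extension.

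**Remark 4.2.** The factor $1/2$ arises as follows. If $S$ is large, some symmetry vanishes at the current state and stays undetected through $k$ time derivatives, with $k$ large. Its linear part produces a chain of $k$ independent vectors and a chain of $k$ independent covectors. For $2k>n$ these chains cannot be orthogonal, and the derivatives of the symmetry fail to commute. Their commutators must be compensated by the same $m$ unknown inputs. This is impossible once $2k-n$ is much larger than $\sqrt{mn}$.

## 4.3 Illustration by the case study

The state parts of the generators of (3.1) are $\xi_j=-z_0^{j-1}\,\partial/\partial r_1$, and $D\xi_j=g^j$. These fields are parallel at each point but independent over the constants. This is how $S$ can exceed $n$.

They also commute, because they depend on one half of the state and move the other half. The models of Theorem 4.1 use the same splitting.

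# Chapter 5. A cascade with time-varying clearance rates

Ambiguities larger than the state also occur in ordinary models. Consider a production cascade in which only the last stage is measured:
$$\dot x_1=u-w_1x_1,\qquad \dot x_i=x_{i-1}-w_ix_i\quad(2\le i\le n),\qquad y=x_n.$$
Its input-output equation is $Ly=u$, where
$$L=\Big(\frac d{dt}+w_1\Big)\cdots\Big(\frac d{dt}+w_n\Big).$$

The kernels of the products of the last $j$ factors form a complete flag in $\ker L$. Their Wronskians $W_j$ have no zeros on $[0,T]$, and this remains true for nearby flags. By the classical factorization theorem [15], every flag with nonvanishing Wronskians gives a factorization of $L$, with
$$w_{n-j+1}=-\frac d{dt}\log\Big|\frac{W_j}{W_{j-1}}\Big|,\qquad W_0=1.$$

Distinct flags give distinct rates. For each flag, choose the initial state so that $y(0),\dots,y^{(n-1)}(0)$ keep their values. This gives a continuous injective family of indistinguishable pairs with $n(n-1)/2$ parameters. Positive rates remain positive for nearby flags.

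By invariance of domain, local identifiability requires at least $n(n-1)/2$ external measurements. A cascade with ten stages needs at least $45$.

# Chapter 6. Conclusion

The single-measurement result of [1] extends locally to $S$ measurements for $S$ symmetries. However, neither this number nor the size of a canonic extension can be bounded in terms of the original state dimension alone. For analytic input-affine models with finite $S$ and $m=o(n)$, the worst-case value of $S$ is asymptotically $(m+1)n/2$.

Two questions remain open. We do not know whether the term $\sqrt{mn}$ can be removed. When $m$ is comparable to $n$ or larger, we have determined the order $mn$ but not the leading constant.

# Appendix A. Proof of Theorem 4.1

First let $n=2\ell+2$. Put
$$P=\sum_{j=1}^mw_jz_0^{j-1},\qquad \mathcal T=\sum_{i<\ell}z_{i+1}\frac{\partial}{\partial z_i}.$$
With the convention $r_{\ell+1}=0$, consider
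$$\begin{aligned}
\dot z_i&=z_{i+1}\quad(0\le i<\ell),\qquad \dot z_\ell=u,\\
\dot r_i&=r_{i+1}+(-1)^i\binom{\ell}{i}\mathcal T^iP\quad(0\le i\le\ell),\qquad y=r_0.
\end{aligned}$$
This is a polynomial model of the form (2.1). For $\ell=1$ it is the case study.

**The output equation.** For $i\le\ell+1$, induction gives
$$D_0^ir_0=r_i+\sum_{a<i}(-1)^a\binom{\ell}{a}D_0^{\,i-1-a}\mathcal T^aP.\tag{A.1}$$
The sum depends on the state only through $z_0,\dots,z_{i-1}$. Hence $y^{(i)}=D_0^ir_0$ for $i\le\ell+1$, whatever $u$ is.

On functions of $z$ and the $w_j^{(i)}$, the operator $D_0-\mathcal T$ differentiates only the unknown inputs, and it commutes with $\mathcal T$. The binomial formula therefore gives
$$y^{(\ell+1)}=(D_0-\mathcal T)^\ell P=\sum_jw_j^{(\ell)}z_0^{j-1}=:Q.\tag{A.2}$$

**The value of $S$.** On the same functions we have $[\partial_{z_i},D_0]=\partial_{z_{i-1}}$ for $i\ge1$ and $[\partial_{z_0},D_0]=0$. Since $f=\partial_{z_\ell}$, the space $\mathcal H$ is spanned by
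$$D_0^ir_0\quad(0\le i\le\ell),\qquad D_0^i\partial_{z_0}^aQ\quad(i\ge0,\ 0\le a<m).$$
By a triangular change of variables, these functions replace the coordinates $r_i$ and $w_{a+1}^{(\ell+i)}$. The remaining coordinates are $z_0,\dots,z_\ell$ and the $w_j^{(i)}$ with $i<\ell$. Thus
$$S=\ell+1+m\ell=n-1+(m-1)\ell.$$

**The indistinguishable pairs.** Fix any pair. Choose a polynomial $\gamma(t)$ of degree at most $\ell$, and put $\tilde z_i(0)=z_i(0)+\gamma^{(i)}(0)$. Then $\tilde z_0=z_0+\gamma$ for every $u$.

Define $\tilde w^{(\ell)}$ by the following identity of polynomials in $z$:
$$\sum_j\tilde w_j^{(\ell)}(t)\,(z+\gamma(t))^{j-1}=\sum_jw_j^{(\ell)}(t)\,z^{j-1}.$$
Choose the $m\ell$ values $\tilde w_j^{(i)}(0)$, $i<\ell$, freely. Finally use (A.1) to choose $\tilde r(0)$ so that $y(0),\dots,y^{(\ell)}(0)$ are unchanged. By (A.2), the new pair is indistinguishable from the old one.

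This gives a continuous injective family through the given pair, indexed by $\mathbb R^S$. By invariance of domain, fewer than $S$ continuous real functions are not injective on any nonempty open subset of $\mathbb R^S$. This proves statement 1.

**Extensions.** Add $w,\dots,w^{(\ell)}$ to the state and take $\tilde h_{a+1}=\partial_{z_0}^aQ$. The matrix of Section 3.2 is triangular with diagonal entries $a!$, so this extension is canonic. By Proposition 3.2, every canonic extension has at least $S+m=n+(m-1)\lfloor n/2\rfloor$ states.

For odd $n$, add one constant state that appears nowhere else. This raises $n$, $S$ and the dimension of the family by one. ◀

# Appendix B. Proof of Theorem 4.2

We use the following lemma, which is proved in Appendix C.

A *differential module* is a finite-dimensional $\mathcal K$-space $E$ with an additive map $D$ satisfying $D(\varphi e)=(D\varphi)e+\varphi De$. The Leibniz rule extends $D$ to $E^*$ and to $\operatorname{End}E$.

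**Lemma B.1.** *Let $E$ be a differential module of dimension $d$. Let $B\subset E$ and $H\subset E^*$ be subspaces whose iterated derivatives span $E$ and $E^*$. Put*
$$\mathcal J=\{\eta\in\operatorname{End}E:\ \eta B=0,\ H\eta=0\}.$$
*Let $\mathcal A_0\subset\mathcal A$ be subspaces of $\operatorname{End}E$ with*
$$\mathcal A_0\subset\mathcal J,\qquad D\mathcal A_0\subset\mathcal A,\qquad \dim\mathcal A/\mathcal A_0\le m.$$
*Suppose that $\eta\neq0$ satisfies $D^i\eta\in\mathcal J$ and $[D^i\eta,D^j\eta]\in\mathcal A$ for all $0\le i,j<k$. Then $k\le\frac{d+1}2+\sqrt{md}$.*

## B.1 Two standard decompositions

Let $\Delta$ be any $D$-stable $\mathcal K$-space of state fields. The derivations $\delta$ with $[\delta,\Delta]\subset\Delta$ form a real Lie algebra. It contains $D$, and it contains $\partial/\partial w_j^{(i)}$ and $\partial/\partial u_\nu^{(i)}$ for large $i$. By (2.2) it contains them for all $i$, together with $g^1,\dots,g^m$ and the $f^\nu$.

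Differentiating the reduced echelon basis of $\Delta$ with respect to an input variable gives elements of $\Delta$ with zero pivot entries. These elements vanish, so the basis depends only on $x$. The formula for $D$ then shows that $\Delta$ is also invariant under $g^0$. Thus the $D$-stable spaces are exactly the distributions invariant under all the fields of (2.1).

Define
$$\mathcal N_k=\{\xi\text{ a state field}:\ (D^i\xi)h=0\text{ for }0\le i<k\},\qquad\mathcal N=\bigcap_k\mathcal N_k.$$
Then $\mathcal N$ is the largest invariant distribution in $\ker dh$. It is involutive by the Jacobi identity.

Near a generic point, the Frobenius theorem gives coordinates $(\bar x,\hat x)$ with $\mathcal N=\operatorname{span}\partial/\partial\hat x$. Neither $h$ nor the equations for $\bar x$ involve $\hat x$. Removing $\hat x$ lowers both $n$ and $S$ by $\dim\hat x$. At least one state remains, since otherwise $h$ is constant and $S=\infty$. The bound for the reduced model implies the bound for the original one.

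We may therefore assume $\mathcal N=0$. The spaces $\mathcal N_k$ then decrease strictly until they vanish, so
$$\dim\mathcal N_k\le n-k\qquad(0\le k\le n).\tag{B.1}$$

Next let $E$ be the $\mathcal K$-span of all $D^if^\nu$. It is the smallest invariant distribution containing the $f^\nu$, and it too is involutive. Choose local coordinates $x=(z,\theta)$ with $E=\operatorname{span}\partial/\partial z$, and put $d=\dim z$. By invariance, $D\theta$ depends only on $\theta$ and $w$.

Let $C\subset\mathcal K$ be the subfield of functions of $\theta$ and the $w_j^{(i)}$. It is stable under $D$ and under every $\partial/\partial w_j^{(i)}$.

Let $\mathcal X$ consist of the state fields that do not depend on the variables $u_\nu^{(i)}$ and whose $\theta$-components lie in $C$. Such fields map $C$ into $C$. Put
$$\Gamma=\{\xi\in\mathcal X:\ \xi h=0,\ [f^\nu,\xi]=0\text{ for all }\nu\},\qquad G=\operatorname{span}_C\{g^1,\dots,g^m\}\subset\mathcal X.$$
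Both $\mathcal X$ and $\Gamma$ are $C$-spaces. Both are closed under Lie brackets and under differentiation with respect to $w_j^{(i)}$. Moreover, $D\Gamma\subset\mathcal X$.

## B.2 Symmetries as a space of state fields

**Lemma B.2.** *There is a $C$-space $V\subset\Gamma$ with $\dim_CV=S$ and $DV\subset V+G$.*

*Proof.* By the definition of $\mathcal H$, the space $Z$ is stable under brackets with $D$, $f^\nu$ and $\partial/\partial u_\nu^{(i)}$. A symmetry with all $\chi_j^i=0$ therefore lies in $\mathcal N=0$. So we can choose $\pi_1,\dots,\pi_S$ among the $w_j^{(i)}$, and a basis $\zeta_1,\dots,\zeta_S$ of $Z$ with $\zeta_a\pi_b=\delta_{ab}$.

Let $\delta$ be $\partial/\partial u_\nu^{(i)}$ or $D^if^\nu$. Then $[\delta,\zeta_a]$ is a symmetry that annihilates every $\pi_b$, so it is zero. Hence $\zeta_a$ does not depend on the known inputs and maps $C$ into $C$. Its state part $\xi_a$ lies in $\Gamma$, and its other coefficients lie in $C$.

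We have $D\zeta_a=\sum_bA_{ab}\zeta_b$, where $A_{ab}=-\zeta_a(D\pi_b)\in C$. Taking state parts gives
$$D\xi_a=\sum_bA_{ab}\xi_b+\sum_j(\zeta_aw_j)\,g^j.\tag{B.2}$$
Let $V$ be the $C$-span of the $\xi_a$. It remains to show that they are independent over $C$.

Otherwise there is a nonzero symmetry $\zeta$ with zero state part and coefficients $\chi_j^i\in C$. Define $\tilde\zeta$, also with zero state part, by
$$\tilde\chi_j^0=0,\qquad \tilde\chi_j^{i+1}=D\tilde\chi_j^i+\chi_j^i.$$
Then $\tilde\zeta h=0$, $[f^\nu,\tilde\zeta]=0$ and $[D_0,\tilde\zeta]=-\zeta$. By induction on iterated Lie derivatives, $\tilde\zeta$ annihilates $\mathcal H$.

The first order $i$ at which $\tilde\zeta$ has a nonzero coefficient is one higher than for $\zeta$. Repeating the construction gives infinitely many independent symmetries, which contradicts $S<\infty$. ◀

## B.3 The brackets use no additional inputs

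Call a pair of finite-dimensional $C$-spaces $W_0\subset W\subset\mathcal X$ **admissible** if
$$W_0\subset\Gamma,\qquad DW_0\subset W,\qquad \dim_CW/W_0\le m.$$

**Lemma B.3.** *There is an admissible pair such that $W_0$ contains $V$ and all the brackets $[\xi_a,\xi_b]$.*

*Proof.* Start from the admissible pair $(V,V+G)$. If $(W_0,W)$ is admissible and $\omega\in W\cap\Gamma$, then
$$(W_0+C\omega,\ W+C\,D\omega)\tag{B.3}$$
is admissible. Indeed, either nothing changes, or $W_0$ gains one dimension and $W$ gains at most one.

Fix $j$. Write $\partial_i$ for differentiation with respect to $w_j^{(i)}$, and put $\partial_{-1}\xi=[g^j,\xi]$. Differentiating (B.2) and using (2.2) gives, for $i\ge0$,
$$D(\partial_i\xi_a)+\partial_{i-1}\xi_a-\sum_bA_{ab}\,\partial_i\xi_b\in V+G.$$
So if all $\partial_i\xi_a$ lie in $W_0$, then all $\partial_{i-1}\xi_a$ lie in $W$. For $i\ge1$ they also lie in $\Gamma$, and (B.3) lets us add them to $W_0$.

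For large $i$ we have $\partial_i\xi_a=0$. Descending to $i=0$, for each $j$ in turn, we obtain an admissible pair with all $[g^j,\xi_a]\in W$.

Let $\Lambda\subset\Gamma$ be the $C$-span of the $[\xi_a,\xi_b]$. By (B.2) and the Jacobi identity,
$$D[\xi_a,\xi_b]=[D\xi_a,\xi_b]+[\xi_a,D\xi_b]\in\Lambda+W.$$
Hence $(W_0+\Lambda,W+\Lambda)$ is admissible. ◀

## B.4 Linear parts

For a tensor $\omega=\sum_a\varphi_a\otimes v_a\in\mathcal K\otimes_C\mathcal X$, define
$$\operatorname{ev}\omega=\sum_a\varphi_av_a,\qquad \operatorname{lin}\omega=\sum_a\varphi_a\frac{\partial v_a}{\partial z}.$$
Both maps are well defined because elements of $C$ do not depend on $z$. The $\theta$-rows of $\partial v_a/\partial z$ vanish, so $\operatorname{lin}\omega\in\operatorname{End}E$. The Leibniz rule defines $D\omega$ for $\omega\in\mathcal K\otimes_C\Gamma$, and $\operatorname{ev}D\omega=D\operatorname{ev}\omega$.

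Let $B$ be the span of the $f^\nu$, and let $H$ be the span of the restrictions of the components of $dh$ to $E$. The derivatives of $B$ span $E$ by definition. Those of $H$ span $E^*$ because $\mathcal N=0$.

Suppose that $\omega\in\mathcal K\otimes_C\Gamma$ and $\operatorname{ev}\omega=0$. Then, for every $e\in E$,
$$(\operatorname{lin}\omega)e=\sum_a\varphi_a[e,v_a].$$
The definition of $\Gamma$ and the Jacobi identity now give
$$\operatorname{lin}\omega\in\mathcal J,\qquad D\operatorname{lin}\omega=\operatorname{lin}D\omega.\tag{B.4}$$

Take the pair of Lemma B.3, and set
$$\mathcal A_0=\operatorname{lin}\big((\mathcal K\otimes_CW_0)\cap\ker\operatorname{ev}\big),\qquad
\mathcal A=\operatorname{lin}\big((\mathcal K\otimes_CW)\cap\ker\operatorname{ev}\big).$$
By (B.4) and admissibility, these spaces satisfy the hypotheses of Lemma B.1.

Let $\omega=\sum\varphi_a\otimes\xi_a$ and $\omega'=\sum\varphi'_b\otimes\xi_b$ lie in $\ker\operatorname{ev}$. Consider
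$$\omega''=\sum_{a,b}\varphi_a\varphi'_b\otimes[\xi_a,\xi_b]\in\mathcal K\otimes_CW.$$
Write the bracket as $(\partial\xi_b/\partial x)\xi_a-(\partial\xi_a/\partial x)\xi_b$. In both $\operatorname{ev}\omega''$ and $\operatorname{lin}\omega''$, the terms containing an undifferentiated field sum to zero. Thus $\operatorname{ev}\omega''=0$ and
$$[\operatorname{lin}\omega',\operatorname{lin}\omega]=\operatorname{lin}\omega''\in\mathcal A.\tag{B.5}$$

## B.5 The count

Put $V_1=V$ and $V_{j+1}=\{\xi\in V_j:D\xi\in V_j\}$. The map $D$ induces injective $C$-linear maps
$$V_1/V_2\to(V+G)/V,\qquad V_{j+1}/V_{j+2}\to V_j/V_{j+1}.$$
Each quotient $V_j/V_{j+1}$ therefore has dimension at most $m$, and
$$S\le m(k-1)+\dim_CV_k.\tag{B.6}$$
Also $V_k\subset\mathcal N_k$. Taking $k=n$ and using (B.1) gives $S\le m(n-1)$, which is the first bound.

Now take $k=\lfloor\frac{n+1}2+\sqrt{mn}\rfloor+1$. If $k\ge n$, the second bound follows from the first, so assume $k<n$. We claim that a $C$-basis $(v_a)$ of $V_k$ remains independent over $\mathcal K$.

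If not, take a relation $\sum\varphi_av_a=0$ with as few terms as possible and with one coefficient equal to $1$. Put $\omega=\sum\varphi_a\otimes v_a$ and $\eta=\operatorname{lin}\omega$.

Differentiating the relation with respect to $u_\nu^{(i)}$ gives a shorter one, so the $\varphi_a$ do not depend on the known inputs. If $\eta=0$, differentiation with respect to $z$ also gives a shorter relation. Then all $\varphi_a$ lie in $C$, which is impossible. Hence $\eta\ne0$, and in particular $d\ge1$.

For $i<k$, the tensor $D^i\omega$ lies in $(\mathcal K\otimes_CV)\cap\ker\operatorname{ev}$. By (B.4) and (B.5), Lemma B.1 applies to $\eta$. It gives $k\le\frac{d+1}2+\sqrt{md}$. Since $d\le n$, this contradicts the choice of $k$ and proves the claim.

Therefore $\dim_CV_k\le\dim_{\mathcal K}\mathcal N_k\le n-k$, and (B.6) gives
$$S\le m(k-1)+n-k=n-1+(m-1)(k-1).\qquad◀$$

# Appendix C. Proof of Lemma B.1

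## C.1 A statement about polynomials

For $Q\in\mathcal K[X,Y]$, write $\bar Q(X)=Q(X,1-X)$.

**Lemma C.1.** *Let $\Pi\in\mathcal K[X,Y]$ be nonzero, with $\deg_X\Pi\le\alpha$ and $\deg_Y\Pi\le\beta$. Let $F_J$ be the homogeneous part of degree $J$ of the series*
$$F=\Pi\,e^{(X-Y)/2}.$$
*Fix a parity and an integer $s\ge0$. Suppose that the polynomials $\bar F_J$, with $J\le\alpha+\beta+s$ of that parity, span a space of dimension at most $m$. Then*
$$s\le2\sqrt{m(\alpha+\beta+s+1)}.$$

*Proof.* We first show that, for any nonzero $\Pi$ with these degree bounds and for either parity,
$$F_J\neq0\ \text{ for some }J\le\alpha+\beta+1\text{ of that parity.}\tag{C.1}$$

Dividing out a monomial factor lowers $J$ and $\alpha+\beta$ by the same amount. So assume that neither $X$ nor $Y$ divides $\Pi$, and by symmetry that $\alpha\le\beta$. Write $\Pi(X,0)=\sum_a\gamma_aX^a$. The coefficient of $X^J$ in $F(X,0)$ is
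$$\frac{1}{2^JJ!}\sum_a2^a\gamma_a\,J(J-1)\cdots(J-a+1).$$
The sum is a nonzero polynomial in $J$ of degree at most $\alpha$. It cannot vanish at all $\alpha+1$ integers of the given parity in $[0,2\alpha+1]$. This proves (C.1).

Put $J_*=\alpha+\beta+s$ and $\rho=\lfloor\sqrt{m(J_*+1)}\rfloor$. Consider the operators
$$L=\sum_{i,j=0}^{\rho}\lambda_{ij}X^iY^j(\partial_X-\partial_Y)^{i+j},\qquad\lambda_{ij}\in\mathcal K.$$
They preserve each space of homogeneous polynomials. On the line $X+Y=1$ they act as
$$\bar L=\sum_{i,j}\lambda_{ij}X^i(1-X)^j\Big(\frac d{dX}\Big)^{i+j}.$$
The operator $\bar L$ does not raise degrees. It is nonzero unless all $\lambda_{ij}$ vanish, because the polynomials $X^i(1-X)^j$ with $i+j$ fixed are independent.

Requiring $\bar L$ to annihilate the space in the statement imposes at most $m(J_*+1)<(\rho+1)^2$ linear conditions. Choose a nonzero solution. By homogeneity,
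$$LF_J=0\ \text{ for all }J\le J_*\text{ of the given parity.}\tag{C.2}$$

On the other hand, $LF\ne0$. Indeed, infinitely many $F_J$ are nonzero, and $F_J$ is divisible by $(X-Y)^{J-\alpha-\beta}$ for $J\ge\alpha+\beta$. The nonzero $\bar F_J$ thus have unbounded orders of vanishing at $X=1/2$, so they span an infinite-dimensional space. The kernel of $\bar L$ is finite-dimensional.

Finally, $LF=\tilde\Pi\,e^{(X-Y)/2}$ with $\deg_X\tilde\Pi\le\alpha+\rho$ and $\deg_Y\tilde\Pi\le\beta+\rho$. Apply (C.1) to $LF$ and compare with (C.2). This gives $J_*<\alpha+\beta+2\rho+1$, that is, $s\le2\rho$. ◀

## C.2 Reduction to two chains

We now prove Lemma B.1. Put $s=2k-d-1$. We may assume $s>0$, and we must show that $s\le2\sqrt{md}$.

Let $E_0=E$, and let $E_j\subset E$ be the annihilator of $H,DH,\dots,D^{j-1}H$. The Leibniz rule shows that $D$ induces injective linear maps
$$E_{j+1}/E_{j+2}\to E_j/E_{j+1}.\tag{C.3}$$
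The dimensions of the quotients $E_j/E_{j+1}$ are thus nonincreasing, and they sum to $d$. Since $2(k+1)>d$, they are at most $1$ for $j\ge k$.

The identities $H\,D^i\eta=0$ for $i<k$ imply $\operatorname{im}\eta\subset E_k$. Let $p$ be the last index with $E_p\neq0$, so that $k\le p\le d-1$. Let $e$ span $E_p$. By (C.3):

- the vectors $e,De,\dots,D^pe$ are independent;
- $E_k$ is spanned by $e,\dots,D^{p-k}e$;
- $H$ annihilates $D^ae$ for $a<p$, but not for $a=p$.

The dual construction, starting from $B$, gives spaces $E_j^*$, an index $q$ with $k\le q\le d-1$, and a covector $c$ with the corresponding properties. The rows of $\eta$ lie in $E_k^*$. We can therefore write
$$\eta=\sum_{a=0}^{\alpha}D^ae\otimes c_a=\sum_{b=0}^{\beta}e_b\otimes D^bc,\tag{C.4}$$
where $c_a\in E_k^*$, $e_b\in E_k$, $c_\alpha\ne0$, $e_\beta\neq0$, $\alpha\le p-k$ and $\beta\le q-k$.

Define a linear map $\iota:\mathcal K[X,Y]\to\operatorname{End}E$ by $\iota(X^aY^b)=D^ae\otimes D^bc$. It is injective on the space $\mathcal P$ of polynomials with $\deg_X\le p$ and $\deg_Y\le q$. For $Q\in\mathcal P$, we have $\iota(Q)\in\mathcal J$ exactly when $\deg_XQ<p$ and $\deg_YQ<q$. Also,
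$$D\iota(Q)=\iota\big(Q^D+(X+Y)Q\big),$$
where $Q^D$ is obtained by differentiating the coefficients.

Let $\mathcal Q_0\subset\mathcal Q$ be the preimages of $\mathcal A_0\subset\mathcal A$ in $\mathcal P$. Then $\dim\mathcal Q/\mathcal Q_0\le m$, and $Q^D+(X+Y)Q\in\mathcal Q$ for every $Q\in\mathcal Q_0$.

Write $\operatorname{in}\mathcal Q$ for the span of the top-degree homogeneous parts of the elements of $\mathcal Q$. It has the same dimension as $\mathcal Q$. It contains both $\operatorname{in}\mathcal Q_0$ and $(X+Y)\operatorname{in}\mathcal Q_0$, and hence also $(X+Y-1)\operatorname{in}\mathcal Q_0$. Consequently
$$U=\{\bar Q:\ Q\in\operatorname{in}\mathcal Q\}\quad\text{satisfies}\quad\dim U\le m.\tag{C.5}$$

## C.3 The leading part of the commutators

For a vector, covector or endomorphism $v$, put $v(\sigma)=\sum_i\sigma^iD^iv/i!$. This operation respects products. By (C.4),
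$$\eta(\sigma)\eta(\tau)=\iota\big(\Phi(\sigma,\tau)\big),\qquad
\Phi(\sigma,\tau)=\sum_{a,b}\langle c_a(\sigma),e_b(\tau)\rangle\,X^aY^be^{\sigma X+\tau Y}.$$
For $i,j<k$, the coefficient of $\sigma^i\tau^j$ in $\Phi(\sigma,\tau)-\Phi(\tau,\sigma)$ lies in $\mathcal P$. Its image under $\iota$ is $[D^i\eta,D^j\eta]/(i!\,j!)$, so it lies in $\mathcal Q$.

Put $\varepsilon=\sigma-\tau$. The Leibniz rule gives
$$\langle c_a(\sigma),e_b(\tau)\rangle=\sum_{i,l}\frac{\varepsilon^i\tau^l}{i!\,l!}\,D^l\langle D^ic_a,e_b\rangle.$$
Let $N_{ab}$ be the least $i$ with $\langle D^ic_a,e_b\rangle\ne0$, or $\infty$ if there is none. When $N_{ab}$ is finite, the lowest-order term of this series is $\mu_{ab}\varepsilon^{N_{ab}}$ with $\mu_{ab}\ne0$.

We claim that $N_{\alpha\beta}\le d-1$. The first $d$ covectors $D^ic_\alpha$ span all the others. If the claim failed, $e_\beta$ would be orthogonal to all of them, and so would every $D^je_\beta$. By (C.3), the vectors $e_\beta,\dots,D^ke_\beta$ are independent, and so are the covectors $c_\alpha,\dots,D^kc_\alpha$. This would force $2k+2\le d$, a contradiction.

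Hence
$$\Theta:=\max_{a,b}\,(a+b-N_{ab})\ \ge\ \alpha+\beta-d+1.\tag{C.6}$$
Let $\Pi=\sum\mu_{ab}X^aY^b$, summed over the pairs that attain the maximum. Define $F_J$ as in Lemma C.1, with $F_J=0$ for negative $J$. Note that $F_J=0$ for $J<\Theta$.

Give $X,Y$ weight $1$ and $\sigma,\tau$ weight $-1$. Every term of $\Phi$ has weight at most $\Theta$. Its part of weight $\Theta$ is
$$\varepsilon^{-\Theta}\,\Pi(\varepsilon X,\varepsilon Y)\,e^{\sigma X+\tau Y}
=e^{(\sigma+\tau)(X+Y)/2}\sum_{l\ge0}\varepsilon^lF_{\Theta+l}.$$
The part of weight $\Theta$ of $\Phi(\sigma,\tau)-\Phi(\tau,\sigma)$ is therefore
$$2e^{(\sigma+\tau)(X+Y)/2}\sum_{l\text{ odd}}\varepsilon^lF_{\Theta+l}.\tag{C.7}$$
For $i,j<k$, its coefficient of $\sigma^i\tau^j$ is either zero or the top-degree part of an element of $\mathcal Q$. The restriction of that coefficient to $X+Y=1$ lies in $U$.

For odd $l\le2k-2$, choose $i,j<k$ with $i+j=l$. The restricted coefficient in (C.7) equals $\pm2\binom li\bar F_{\Theta+l}$ plus a combination of the $\bar F_{\Theta+l'}$ with odd $l'<l$. By induction, $\bar F_{\Theta+l}\in U$ for all these $l$.

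By (C.6), we have $\Theta+2k-2\ge\alpha+\beta+s$. So $\bar F_J\in U$ for every $J\le\alpha+\beta+s$ with $J\equiv\Theta+1\pmod 2$. In addition,
$$\alpha+\beta+s+1\le2(d-1-k)+2k-d=d-2.$$
Lemma C.1 and (C.5) now give $s\le2\sqrt{md}$. ◀
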